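# Optimal Connected Subgraphs: A Short Proof of Integrality for Independence Number at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The connected subgraph polytope of a graph is the convex hull of the incidence vectors of its connected vertex sets. Rehfeldt, Franz, and Koch proved that, if the graph has independence number at most three, this polytope is a projection of the LP relaxation of the extended Steiner arborescence formulation.

This article gives a short, self-contained proof of their theorem. For any vertex weights, a bound on the LP value is obtained from three truncated distance functions, which are raised as far as a few simple inequalities permit. The proof needs no contraction, no rerouting of flows, and no result on Steiner tree polyhedra.

## 1 Introduction

Problems in computational biology (Dittrich et al. [2008]) and in conservation planning (Dilkina and Gomes [2010]) ask for a valuable set of vertices that induces a connected subgraph. Their common core is the *maximum-weight connected subgraph problem* (MWCSP): given a graph $G=(V,E)$ and weights $p:V\to\mathbb R$, maximize $p(S)$ over all connected sets $S\subseteq V$.

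The associated polytope is known completely for some classes of graphs. Indegree inequalities describe it for trees, see Korte et al. [1991]. Node-separator inequalities describe it for graphs of independence number at most two, see Wang et al. [2017]. Further facets for general graphs are given by Moura et al. [2024]. Rehfeldt et al. [2020, Theorem 17] settled the case of independence number at most three. They showed that an arborescence formulation, going back to Álvarez-Miranda et al. [2013], has an integral projection on these graphs.

Their proof modifies an optimal LP solution in several stages:

- It contracts adjacent vertices of non-negative weight (Proposition 16).
- It moves the root and restricts the formulation (Lemmas 12 and 13).
- It makes the variables of the positive vertices integral, by a long analysis of flows (Lemma 15).
- It then reduces to the exactness of a three-terminal Steiner arborescence relaxation with flow-balance constraints (Lemmas 1 and 3). This in turn rests on a polyhedral description due to Ball et al. [1989].

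Vicari [2020] gives a direct proof of the three-terminal result for undirected Steiner trees, which is the counterpart of the last stage only. We know of no other approach to the full theorem. The numbering and the comparison in this article refer to the 2020 report; we have not been able to consult the text of its journal version, Rehfeldt et al. [2022].

### 1.1 Contribution

Section 2 proves the theorem of Rehfeldt et al. [2020] in full, without any of the stages above and without results from the literature. Instead of modifying an LP solution, we construct a dual certificate consisting of three functions on the vertices. Section 3 shows that the same argument yields the corresponding theorem for unweighted Steiner trees in graphs of independence number at most three.

The theorems are due to Rehfeldt et al. [2020]; our contribution is the proof. Three of its ingredients have well-known precedents. Weighting nested cuts around the terminals underlies the dual ascent of Wong [1984]. Chakrabarty et al. [2011] express dual bounds for the bidirected cut relaxation by assigning a vector to each vertex. Passing to an extremal function subject to distance-type inequalities is the idea behind the tight span of Isbell [1964] and Dress [1984]. The steps specific to this article are Lemmas 3 and 4.

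### 1.2 Definitions and notation

The graph $G=(V,E)$ is finite and need not be connected. We put $n:=|V|$ and $m:=|E|$, and write $\alpha(G)$ for the independence number. A set $S\subseteq V$ is *connected* if it is empty or the induced subgraph $G[S]$ is connected. The *connected subgraph polytope* $\mathcal P(G)\subseteq\mathbb R^V$ is the convex hull of the incidence vectors of the connected sets.

Let $A$ contain the arcs $(u,v)$ and $(v,u)$ for each edge $\{u,v\}\in E$. Add a new vertex $r$, and let $A_r:=A\cup\{(r,v)\mid v\in V\}$. The arcs of $A_r$ entering and leaving a vertex set $U$ form the sets $\delta^-(U)$ and $\delta^+(U)$. We abbreviate $f(M):=\sum_{i\in M}f(i)$ and $a^+:=\max\{a,0\}$.

### 1.3 Preliminaries: the formulation

**Formulation 1.** *Extended Steiner Arborescence Formulation (ESA).* Maximize $p^Tx$ over $x\in\{0,1\}^V$ and $y\in\{0,1\}^{A_r}$ subject to

$$y(\delta^-(v))=x(v)\qquad\text{for all } v\in V,\tag{1}$$

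$$y(\delta^-(U))\ge x(v)\qquad\text{for all } U\subseteq V,\ v\in U,\tag{2}$$

$$y(\delta^+(r))\le 1.\tag{3}$$

Replacing $\{0,1\}$ by $[0,1]$ gives the polytope $\mathcal P_{LP}(ESA)$. For every graph,

$$\mathcal P(G)\subseteq proj_x(\mathcal P_{LP}(ESA)).\tag{4}$$

Indeed, for a non-empty connected set $S$, let $y$ select one arc $(r,v)$ with $v\in S$ and a spanning tree of $G[S]$ directed away from $v$. For $S=\emptyset$, take $y=0$.

## 2 Integrality of the arborescence formulation

We begin with the only use of the cut constraints.

**Lemma 1.** *Let $y\ge0$, and suppose that $(x,y)$ satisfies (2) for the vertex $t\in V$. For any $\pi:V\to\mathbb R_{\ge0}$, extended by $\pi(r):=0$,*

$$\pi(t)\,x(t)\le\sum_{(u,v)\in A_r}y(u,v)\,\big(\pi(v)-\pi(u)\big)^+ .$$

*Proof.* For $\lambda\ge0$ let $U_\lambda:=\{v\in V\mid\pi(v)>\lambda\}$. An arc $(u,v)$ enters $U_\lambda$ exactly when $\pi(u)\le\lambda<\pi(v)$. Hence the right-hand side equals $\int_0^\infty y(\delta^-(U_\lambda))\,d\lambda$. The integrand is non-negative, and by (2) it is at least $x(t)$ for $\lambda<\pi(t)$. □

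### 2.1 Three potentials

Assume $\alpha(G)\le3$ and fix $p\in\mathbb R^V$. Let $\beta\ge0$ be the maximum weight of a connected set, and define costs $c(v):=(-p(v))^+$.

The set $T_p:=\{v\in V\mid p(v)>0\}$ induces at most three components. Call their vertex sets $T_1,T_2,T_3$, using empty sets if there are fewer than three, and let $q_i:=p(T_i)$. Let $d_i(v)$ be the minimum of $c(V(W)\setminus\{v\})$ over all paths $W$ from $T_i$ to $v$, or $\infty$ if there is no such path. Set

$$\ell_i(v):=\big(q_i-d_i(v)\big)^+ .$$

Observe that

$$\text{for each } v\in V \text{ there is an index } j \text{ with } \ell_j(v)=q_j.\tag{5}$$

If some $T_j$ is empty, then $\ell_j(v)=0=q_j$. Otherwise $v$ lies in or is adjacent to some $T_j$, since else $v$ and one vertex from each $T_i$ would be four independent vertices. For this $j$ we have $d_j(v)=0$.

Call a triple of functions $\pi_1,\pi_2,\pi_3:V\to\mathbb R$ *admissible* if

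$$\ell_i(v)\le\pi_i(v)\le q_i\qquad\text{for all } i \text{ and all } v\in V,\tag{6}$$

$$\pi_i(v)\le\pi_i(u)+c(v)\qquad\text{for all } i \text{ and all } (u,v)\in A,\tag{7}$$

$$\pi_1(v)+\pi_2(v)+\pi_3(v)\le\beta+c(v)\qquad\text{for all } v\in V.\tag{8}$$

**Lemma 2.** *The triple $(\ell_1,\ell_2,\ell_3)$ is admissible.*

*Proof.* Condition (6) is clear. For $(u,v)\in A$, extending a path from $T_i$ to $v$ by the edge $\{v,u\}$ shows that $d_i(u)\le d_i(v)+c(v)$. This gives (7).

For (8), let $I:=\{i\mid\ell_i(v)>0\}$. Let $S$ consist of $v$ and, for each $i\in I$, the set $T_i$ and the vertices of a path attaining $d_i(v)$. Then $S$ is connected, and $c(S)\le c(v)+\sum_{i\in I}d_i(v)$. Therefore

$$\beta\ge p(S)\ge\sum_{i\in I}q_i-c(S)\ge\ell_1(v)+\ell_2(v)+\ell_3(v)-c(v).\qquad\square$$

The admissible triples thus form a non-empty polytope. From now on, let $(\pi_1,\pi_2,\pi_3)$ be an admissible triple that maximizes $\pi_1(V)+\pi_2(V)+\pi_3(V)$.

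**Lemma 3.** *If $\pi_i(w)<q_i$ for some $i$, then (8) holds with equality at the vertex $w$.*

*Proof.* By symmetry, let $i=1$. Define the functions

$$s:=\beta+c-\pi_2-\pi_3,\qquad \pi_1':=\min\{q_1,s\}.$$

Then $\pi_1'\ge\pi_1$, and $(\pi_1',\pi_2,\pi_3)$ satisfies (6) and (8). To check (7) for $\pi_1'$, let $(u,v)\in A$. By (5) and (6), there is an index $j$ with $\pi_j(v)=q_j$.

If $j=1$, then $\pi_1'(v)=\pi_1(v)\le\pi_1(u)+c(v)\le\pi_1'(u)+c(v)$.

Otherwise, say $j=2$. Then $\pi_2(u)\le\pi_2(v)$ by (6), and $\pi_3(u)\le\pi_3(v)+c(u)$ by (7) for the reverse arc $(v,u)$. Hence

$$s(v)-s(u)=c(v)+\big(\pi_2(u)-\pi_2(v)\big)+\big(\pi_3(u)-\pi_3(v)-c(u)\big)\le c(v).$$

As $c(v)\ge0$, taking minima with $q_1$ gives $\pi_1'(v)\le\pi_1'(u)+c(v)$.

So $(\pi_1',\pi_2,\pi_3)$ is admissible, and maximality forces $\pi_1=\pi_1'$. Thus $\pi_1(w)<q_1$ implies $\pi_1(w)=s(w)$, which is equality in (8). □

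Condition (7) bounds the increase of each single potential along an arc. For the maximal triple, the same bound holds for all three increases together.

**Lemma 4.** *For every arc $(u,v)\in A$,*

$$\sum_{i=1}^3\big(\pi_i(v)-\pi_i(u)\big)^+\le c(v).$$

*Proof.* Let $\Delta_i:=\pi_i(v)-\pi_i(u)$. Applying (7) in both directions gives $-c(u)\le\Delta_i\le c(v)$. This settles the case that at most one $\Delta_i$ is positive.

Otherwise, at most one of the three $\Delta_i$ is negative, so $\sum_i(-\Delta_i)^+\le c(u)$. Moreover, $\pi_i(u)<\pi_i(v)\le q_i$ for some $i$. By Lemma 3, inequality (8) is tight at $u$. Subtracting this equation from (8) at $v$ gives $\sum_i\Delta_i\le c(v)-c(u)$. Consequently,

$$\sum_i\Delta_i^+=\sum_i\Delta_i+\sum_i(-\Delta_i)^+\le c(v).\qquad\square$$

### 2.2 The main result

**Theorem 5** (Rehfeldt et al. [2020, Theorem 17])**.** *If $\alpha(G)\le3$, then $proj_x(\mathcal P_{LP}(ESA))=\mathcal P(G)$. In particular, this projection is integral.*

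*Proof.* In view of (4), it suffices to show that $p^Tx\le\beta$ for every $p\in\mathbb R^V$ and every $(x,y)\in\mathcal P_{LP}(ESA)$. Take the potentials from Section 2.1, set $\pi_i(r):=0$, and let

$$R_i:=\sum_{(u,v)\in A_r}y(u,v)\,\big(\pi_i(v)-\pi_i(u)\big)^+\ \ge 0 .$$

For $t\in T_i$ we have $\pi_i(t)=q_i>0$, so Lemma 1 gives $x(t)\le R_i/q_i$. Hence $\sum_{t\in T_i}p(t)x(t)\le R_i$, and this also holds if $T_i=\emptyset$. Now sum over $i$, using Lemma 4 for the arcs of $A$ and (8) for the arcs leaving $r$:

$$
\begin{aligned}
\sum_{t\in T_p}p(t)x(t)
&\le\sum_{(u,v)\in A}y(u,v)\,c(v)+\sum_{v\in V}y(r,v)\,\big(\beta+c(v)\big)\\
&=\sum_{v\in V}c(v)\,y(\delta^-(v))+\beta\,y(\delta^+(r))\\
&\le c^Tx+\beta .
\end{aligned}
$$

The last step uses (1), (3), and $\beta\ge0$. Subtracting $c^Tx$ yields $p^Tx\le\beta$. □

The theorem is best possible, as Rehfeldt et al. [2020] exhibit a graph with $\alpha(G)=4$ for which the projection is not integral.

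As they also note, the description can be made compact. By the max-flow min-cut theorem, the constraints (2) for a vertex $v$ hold if and only if there is an $r$-$v$ flow of value $x(v)$ within the capacities $y$. One such flow per vertex gives an extended formulation with $O(n(n+m))$ variables and constraints.

## 3 Unweighted Steiner tree problems

The proof of $p^Tx\le\beta$ used only the following properties of $(x,y)$: non-negativity of $y$, constraint (3), constraint (1) for vertices of negative weight, and constraint (2) for vertices of positive weight. This observation gives a second theorem of the same report.

**Corollary 6** (Rehfeldt et al. [2020, Theorem 6])**.** *Let $G$ be connected with $\alpha(G)\le3$, and let $t_0\in T\subseteq V$. The minimum number of edges of a tree in $G$ containing $T$ equals the optimal value of the bidirected cut relaxation*

$$\min\big\{y(A)\ \big|\ y\in[0,1]^A,\ \ y(\delta^-(U)\cap A)\ge1\ \text{ for all } U\subseteq V\setminus\{t_0\} \text{ with } U\cap T\ne\emptyset\big\}.$$

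*Proof.* Let a smallest such tree have $k$ vertices outside $T$, and hence $k+|T|-1$ edges. Directing it away from $t_0$ gives a feasible solution of that value.

Conversely, let $y$ be feasible. Set $p:=n$ on $T$ and $p:=-1$ elsewhere. Then $\beta=n|T|-k$, because a connected set that misses a vertex of $T$ has weight at most $n|T|-n$. Extend $y$ to $A_r$ by the value $1$ on $(r,t_0)$ and $0$ on all other arcs leaving $r$. Set $x(t):=1$ for $t\in T$, and $x(v):=y(\delta^-(v))$ for $v\notin T$.

The four properties above hold, so $p^Tx\le\beta$. That is, $\sum_{v\notin T}y(\delta^-(v))\ge k$. Since also $y(\delta^-(t))\ge1$ for each $t\in T\setminus\{t_0\}$, we obtain $y(A)\ge k+|T|-1$. □

## 4 Conclusion

For graphs of independence number at most three, the integrality of the projected arborescence relaxation follows from one maximal triple of potentials. The argument also isolates the role of the hypothesis. It ensures that three potentials suffice, and that at each vertex one of them attains its upper bound. The first fact lets us apply the pigeonhole argument of Lemma 4, and the second lets us raise the potentials in Lemma 3.
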